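# Spectrum, Mixing Time and Value Function of the Random Binomial Benchmark for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar tested their cross entropy prediction algorithm on a random Markov reward process of their own design. Each of its $n$ states draws one uniform number and jumps according to the binomial law with that parameter. We ask how this chain approaches its steady state, and we determine its limiting spectrum. About $\sqrt n$ eigenvalues live on the scale $n^{-1/4}$, where they follow an explicit rotation invariant law of infinite mass. The second eigenvalue has modulus $(1+o(1))(\pi/4n)^{1/4}$. From a given state the chain mixes in exactly three steps, and its distance from equilibrium after two steps is given by Dickman distributions. As a consequence, the value function is a constant plus independent noise, and no $o(n)$ features fixed in advance approximate it better, to leading order, than the constant feature does.

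## 1 Introduction and Preliminaries

A Markov reward process (MRP) consists of a state space $\mathbb S=\{0,\dots,n-1\}$, a transition matrix $P$, rewards $\mathrm R(s,s')$ and a discount factor $\gamma\in[0,1)$. Put $\bar{\mathrm R}(s)=\sum_{s'}P(s,s')\mathrm R(s,s')$. The *value function* $V$ is the fixed point of the Bellman operator $Tf=\bar{\mathrm R}+\gamma Pf$.

In *linear function approximation* one fixes an $n\times k$ feature matrix $\Phi$ and seeks $z$ with $\Phi z\approx V$. Let $\nu$ be the stationary distribution, $\|\cdot\|_\nu$ the norm of $L^2(\nu)$, and $\Pi^\nu$ the orthogonal projection onto the column space of $\Phi$. Two standard error functions are
$$\mathrm{MSE}(z)=\|V-\Phi z\|_\nu^2,\qquad \mathrm{MSPBE}(z)=\|\Phi z-\Pi^\nu T\Phi z\|_\nu^2 .$$
Both $T$ and $\Pi^\nu T$ are $\gamma$-contractions for $\|\cdot\|_\nu$ [2]. Hence, if $z^*$ minimizes the MSPBE, then $\Phi z^*$ is the fixed point of $\Pi^\nu T$.

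Joseph and Bhatnagar [1] minimize the MSPBE by a cross entropy method. For their large experiments (Experiment 5 of [1]) they introduced the following MRP, which we call the *binomial benchmark*. Let $b_s$ and $G(s)$, $s\in\mathbb S$, be independent and uniform on $(0,1)$. Set
$$P(s,j)=p_j(b_s),\qquad p_j(b)=\binom{n-1}{j}b^j(1-b)^{n-1-j},\qquad \mathrm R(s,j)=\frac{G(s)G(j)}{(1+j)^{1/4}}. \tag{1}$$
We use $n-1$ trials where [1] writes $n$, so that the rows sum to one.

The authors observe that the chain is ergodic, and they simulate it for long enough to reach steady state. This raises a question that does not seem to have been studied. *How long is long enough, and what are the eigenvalues that govern the approach to equilibrium?*

Existing results on random Markov matrices fall broadly into two groups.

(i) *Dense rows with weak correlations.* Bordenave, Caputo and Chafaï [3] proved the circular law, on the scale $n^{-1/2}$, for normalized i.i.d. weights. They asked about i.i.d. rows with variances $O(n^{-2})$ and covariances $O(n^{-3})$. The benchmark lies outside even that class, because its typical variances and neighbouring covariances are both of order $n^{-3/2}$.

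(ii) *Sparse rows.* For the directed configuration model, Coste [4] bounded the second eigenvalue from above, and Bordenave and Zhu [5] recently obtained the matching lower bound. Closest in spirit is the work of Bordenave, Qiu and Zhang [6], who compose a fixed kernel with a random permutation. Their upper bound has relative error of order $\log d/\sqrt{\log n}$, where $d$ measures the width of the rows, and they conjecture that it is sharp for homogeneous kernels when this error is small. The rows in (1) have width about $\sqrt n$, far outside that range.

Sparse random chains also mix at the *entropic time*, which is $\log n$ divided by the entropy of a row [7]. For (1) this ratio tends to the integer $2$, so even as a heuristic it does not decide whether two steps suffice.

| Model | A row consists of | Spectral result |
|---|---|---|
| Normalized weights [3] | $n$ independent weights | circular law |
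| Configuration model [4, 5] | few random successors | second eigenvalue |
| Permuted kernel [6] | a sparse fixed pattern | upper bound on second eigenvalue |
| Binomial benchmark (here) | a bump placed by one scalar | limit law and second eigenvalue |

### Our Contributions

Order the eigenvalues of $P$ so that $1=\lambda_1\ge|\lambda_2|\ge\cdots$. Let $\tau_*=(\pi/4)^{1/4}$. For $0<\tau<\tau_*$, let $N(\tau)$ be the unique positive solution of
$$\int_0^\infty\frac{dt}{N(\tau)+\tau^2e^{t^2}}=1, \tag{2}$$
and let $N(\tau)=0$ for $\tau\ge\tau_*$. We prove the following as $n\to\infty$.

1. There are $(N(\tau)+o(1))\sqrt n$ eigenvalues of modulus greater than $\tau n^{-1/4}$, their arguments are equidistributed, and $|\lambda_2|\sim(\pi/4n)^{1/4}$ (Theorem 1).
2. From a given state, two steps do not reach equilibrium and three do. Four steps are needed and suffice from all states simultaneously. We compute the distance after two steps (Theorem 2).
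3. For any $o(n)$ fixed features whose span contains the constants, the MSPBE solution is asymptotically constant, and its MSE is asymptotic to $1/(18\sqrt n)$ (Theorem 3).

The main difficulty is that the $n^2$ entries of $P$ depend on only $n$ scalars. This obstructs the usual lower bounds on the least singular value. Lemma 4 obtains such a bound from the smoothness of the binomial kernel in both of its variables.

## 2 The Benchmark as a Random Matrix

### 2.1 Summary of Notation

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. The letter $K$ denotes constants independent of $n$, and $L=\log n$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb I$ for the identity, $e_s$ for the coordinate vectors and $u=\mathbf 1/n$ for the uniform distribution.

Let $X$ be the matrix with rows $x(b_s)$, where
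$$x(b)=n^{1/4}(p(b)-u),\qquad C=\int_0^1x(b)x(b)^\top db,\qquad q(w)=\det(\mathbb I-wX).$$
The matrices $P$ and $n^{-1/4}X$ induce the same map on $\mathbb C^n/\mathbb C\mathbf 1$, and $X\mathbf 1=0$. So the eigenvalues of $X$ are $0,n^{1/4}\lambda_2,\dots,n^{1/4}\lambda_n$. The zeros of $q$ are the reciprocals of the nonzero ones.

We use the Hoeffding and Efron–Stein inequalities. For a function $f$ of a standard Gaussian vector we also use $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and $\log\mathbb Ee^{f-\mathbb Ef}\le\operatorname{Lip}(f)^2/2$. All four can be found in [8].

### 2.2 Background: The Binomial Kernel

Let $\psi_l$ be the orthonormal polynomials for Lebesgue measure on $[0,1]$, and $\chi_l$ those for counting measure on $\mathbb S$, all with positive leading coefficients. The expansion in part (i) below is classical; see [9].

**Lemma 1.**

(i) *We have*
$$x(b)=\sum_{l=1}^{n-1}\sqrt{c_l}\,\psi_l(b)\chi_l,\qquad c_l=\frac1{\sqrt n}\prod_{i=1}^l\frac{n-i}{n+i}\le\frac{e^{-l^2/n}}{\sqrt n},$$
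*and the two sides of the inequality are asymptotically equal for $l=O(\sqrt n)$. Hence the rows of $X$ are centred, $\operatorname{tr}C\le\tau_*^2<1$ and $\|C\|_F\to0$.*

(ii) *Both $\psi_l(b)^2$ and $\|x(b)\|^2$ are at most $(b(1-b))^{-1/2}$. Also $\mathbb E\|x(b_0)\|_\infty\to0$.*

(iii) *For $1\le r<n$ and $j\in\mathbb S$, we have $\sum_{l=1}^r\chi_l(j)^2\le Kr/\sqrt{n\min(j+1,n-j)}$.*

*Proof:* (i) The map $\mathcal Bv=p(\cdot)^\top v$ sends $j(j-1)\cdots(j-l+1)$ to $(n-1)\cdots(n-l)\,b^l$. Its adjoint sends $b^l$ to
$$\frac{(j+1)\cdots(j+l)}{n(n+1)\cdots(n+l)}.$$
Neither map raises degrees, so $\mathcal B\chi_l=\sigma_l\psi_l$ and $\mathcal B^*\psi_l=\sigma_l\chi_l$. Comparing leading coefficients gives $\sigma_l^2=c_l/\sqrt n$. The term $l=0$ in the expansion of $p(b)$ is $u$. The estimates follow from $\log\frac{1-y}{1+y}=-2y-\frac23y^3-\cdots$ and $\int_0^\infty e^{-t^2}dt=\tau_*^2$.

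(ii) Bernstein's inequality for the Legendre polynomial $\mathrm P_l$ states that $\sin\vartheta\,\mathrm P_l(\cos\vartheta)^2\le2/(\pi l)$ [10, Theorem 7.3.3]. Since $\psi_l(b)=\sqrt{2l+1}\,\mathrm P_l(2b-1)$, this bounds $\psi_l^2$, and then (i) bounds $\|x\|^2$. For fixed $b\in(0,1)$ the local limit theorem gives $\|x(b)\|_\infty\to0$. Dominated convergence finishes the proof.

(iii) The symmetric operator associated with the form
$$\mathcal E(f)=\sum_{i=0}^{n-2}(i+1)(n-1-i)(f(i+1)-f(i))^2$$
sends $i^l$ to $l(l+1)i^l$ plus terms of lower degree. So $\mathcal E(f)\le r(r+1)$ for every polynomial $f$ of degree at most $r$ with $\|f\|=1$. It suffices to bound $f(j)^2$ for such $f$.

By symmetry assume $j\le n/2$. We may also assume $\sqrt{n(j+1)}\ge8r$, since otherwise $f(j)^2\le1$ is enough. Let $m=\lceil\sqrt{n(j+1)}/(8r)\rceil\le n/4$. Some point of $\{j,\dots,j+m-1\}$ has $f^2\le1/m$, and the weights of $\mathcal E$ on this set are at least $n(j+1)/4$. By Cauchy–Schwarz,
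$$f(j)^2\le\frac2m+\frac{8m\,r(r+1)}{n(j+1)}\le\frac{Kr}{\sqrt{n(j+1)}}.\qquad\blacksquare$$

### 2.3 Background: Determinants with Independent Rows

The orthogonality of principal minors was exploited for independent entries in [11, 12]. It needs only independent rows. For a square matrix $Y$ write
$$\det(\mathbb I-wY)=\sum_mq_m(Y)w^m,\qquad\operatorname{adj}(\mathbb I-wY)=\sum_mA_m(Y)w^m .$$

**Lemma 2.** *Let $Y$ have size at most $n$ and i.i.d. centred real rows with covariance $\Gamma$. Put $\sigma^2=\operatorname{tr}\Gamma$.*

(i) *The $q_m(Y)$ are orthogonal, $\mathbb Eq_m(Y)^2\le\sigma^{2m}$, and*
$$\mathbb E|\det(\mathbb I-wY)|^2=\int_0^\infty e^{-y}\det(\mathbb I+y|w|^2\Gamma)\,dy .$$

(ii) *For deterministic $v$, we have $\mathbb E\|v^\top A_m(Y)\|^2\le(m+1)\sigma^{2m}\|v\|^2$.*

(iii) *Suppose the rows $(y_i,y_i')$ of $Y$ and $Y'$ form i.i.d. pairs, both are centred with mean square norm at most $1$, and $\mathbb E\|y_i-y_i'\|^2\le\varepsilon^2$. Then*
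$$\mathbb E(q_m(Y)-q_m(Y'))^2\le m^2\varepsilon^2,\qquad\mathbb E\|A_m(Y)-A_m(Y')\|_F^2\le n(m+1)m^2\varepsilon^2 .$$

(iv) *If $\sigma\to0$ and $w$ is fixed, then $\|(\mathbb I-wY)^{-1}\|\le n$ w.h.p.*

*Proof:* We have $q_m=(-1)^m\sum_{|J|=m}\det Y_{JJ}$. Minors with different index sets are orthogonal, because some centred row occurs linearly in one and is absent from the other. The rows are identically distributed, so
$$\mathbb Eq_m^2=\mathbb E\|y_1\wedge\cdots\wedge y_m\|^2=m!\sum_{|J|=m}\det\Gamma_{JJ}.$$
Hadamard's inequality and $m!=\int_0^\infty y^me^{-y}dy$ give (i).

Next, $v^\top\operatorname{adj}(\mathbb I-wY)e_j$ is the determinant of $\mathbb I-wY$ with row $j$ replaced by $v$. Thus $v^\top A_me_j$ is a signed sum, over $m$-sets $J\not\ni j$, of the minors with rows $v,(y_i)_{i\in J}$ and columns $J\cup\{j\}$. These minors are again orthogonal. Summing over $j$ counts each set of columns $m+1$ times, so
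$$\mathbb E\|v^\top A_m\|^2=(m+1)\,\mathbb E\|v\wedge y_1\wedge\cdots\wedge y_m\|^2 .$$
This gives (ii). The same computations apply to differences, and replacing one factor of the wedge product at a time gives (iii).

In (iv), the determinant tends to $1$ by (i), and the adjugate has norm $O_P(\sqrt n)$ by (ii). $\blacksquare$

## 3 Convergence Analysis

We first exclude eigenvalues beyond the radius $\tau_*$. We then bound the resolvent and compute the limit of $n^{-1/2}\log|q|$.

Part (ii) of the first lemma follows the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [12]. Their count of walks is replaced by one that allows dependence within a row.

**Lemma 3.**

(i) *For fixed $m$ and deterministic $v=v_n$, we have $\|v^\top X^m\|=O_P(\|v\|)$ and $\max_s\|e_s^\top X^m\|=o_P(\sqrt n)$.*

(ii) *The spectral radius of $X$ is at most $\tau_*+o_P(1)$.*

*Proof:* Fix $\kappa\ge1$. Let $x'$ be $x\,1_{\{\|x\|\le\kappa\}}$ minus its mean, and let $X'$ be the corresponding matrix. Then $\|x'\|\le2\kappa$, and the covariance $C'$ of $x'$ satisfies $C'\preceq C$. Lemma 1(ii) gives $\mathbb E\|x\|^3\le K$, so $\mathbb E\|x-x'\|^2\le K/\kappa$ with $K$ absolute. It also gives $\mathbb E\|x'\|_\infty\to0$.

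Consider a sum of products of entries of $X'$ along several walks of fixed length. Split it according to the pattern of coincidences among the visited states. Each pattern is a directed multigraph, and the number of patterns does not depend on $n$. Distinct states have i.i.d. rows, so a pattern contributes
$$\mathbb E\sum_\iota\prod_{\alpha\to\beta}y_\alpha(\iota(\beta)) \tag{3}$$
to the expectation. Here $\iota$ ranges over injective labellings of the vertices by states, the product is over edges, and the $y_\alpha$ are independent copies of $x'$. Expression (3) vanishes if some vertex has out-degree one. Moreover,
$$\sum_j|y_{\alpha_1}(j)\cdots y_{\alpha_d}(j)|\le(2\kappa)^d\qquad(d\ge2). \tag{4}$$

(i) Comparing coefficients in $(\mathbb I-wX)^{-1}=\operatorname{adj}(\mathbb I-wX)/q(w)$ writes $X^m$ as a combination of $A_0(X),\dots,A_m(X)$. The coefficients are fixed polynomials in the $q_l(X)$, and so are $O_P(1)$. Lemma 2(ii) now gives the first claim.

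The quantity $\|e_s^\top X'^m\|^4$ is a sum over four walks from $s$ whose endpoints agree in pairs. In a contributing pattern, every vertex other than the root has in-degree at least two. Indeed, it is either an endpoint or has in-degree equal to its out-degree. Fix the label of the root, drop injectivity and apply (4). This gives $\mathbb E\|e_s^\top X'^m\|^4\le K$, so $\max_s\|e_s^\top X'^m\|=O_P(n^{1/4})$.

The same bound holds for the rows of $A_m(X')=\sum_lq_{m-l}(X')X'^l$. By Lemma 2(iii), $n^{-1/2}\|A_m(X)-A_m(X')\|_F\to0$ as $\kappa\to\infty$, uniformly in $n$. Hence $\max_s\|e_s^\top A_m(X)\|=o_P(\sqrt n)$ for each $m$, which gives the second claim.

(ii) We first show that
$$\limsup_n\mathbb E(\operatorname{tr}X'^m)^2\le(m+1)\tau_*^{2m}. \tag{5}$$
The patterns now come from two closed walks, so all in-degrees in a contributing pattern are at least two. Remove injectivity from (3) by inclusion–exclusion over partitions of the vertices. The result is a fixed linear combination of products of factors $\sum_jy_{\alpha_1}(j)\cdots y_{\alpha_d}(j)$. Each factor collects all edges entering one block of the partition and is bounded by (4).

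A factor with $d\ge3$ is at most $(2\kappa)^{d-1}\|y_{\alpha_1}\|_\infty$, which tends to zero in mean. A factor with $d=2$ and $\alpha_1\ne\alpha_2$ has mean square $\|C'\|_F^2\to0$. So a pattern is negligible unless each vertex receives exactly two edges, both from the same vertex.

In that case, either the two walks run once around the same simple cycle ($m$ patterns), or each runs twice around its own cycle (at most one pattern). Each such pattern contributes at most $(\operatorname{tr}C')^m$. This proves (5).

By Lemma 2(i), $\mathbb E|q(w)|^2\le(1-\tau_*^2|w|^2)^{-1}$ on the disc $|w|<1/\tau_*$. Hence $q$ is tight for locally uniform convergence there. Let $q_\infty$ be a subsequential limit in law, and write $q_\infty(w)=\exp(-\sum_mt_mw^m/m)$ near $0$.

By Newton's identities, $\operatorname{tr}X^m$ is a fixed polynomial in $q_1(X),\dots,q_m(X)$. It therefore converges in law to $t_m$ along the subsequence. By Lemma 2(i) and (iii), $\operatorname{tr}X^m-\operatorname{tr}X'^m\to0$ as $\kappa\to\infty$, uniformly in $n$. So (5) yields $\mathbb Et_m^2\le(m+1)\tau_*^{2m}$.

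The series thus converges almost surely on the whole disc, and $q_\infty$ has no zero there. Consequently, w.h.p. $q$ has no zero in any given smaller closed disc. $\blacksquare$

The next lemma is the key estimate. Consider the function $(b,j)\mapsto x(b)^\top(\mathbb I-wX)^{-1}e_j$. Its derivatives in $b$ at the $n$ random points $(b_j,j)$ can be bounded directly. Away from the boundary, these points are dense enough for us to interpolate between them. Near the boundary they are not, but that region carries so little variance that Lemma 2(iv) applies.

**Lemma 4.** *For fixed $w\in\mathbb C\setminus\{0\}$, w.h.p. $\|(\mathbb I-wX)^{-1}\|\le e^{L^{12}}$.*

*Proof:* As a polynomial in $(b_s)$, the determinant $q(w)$ has mean $1$, so it is almost surely nonzero. Let $Q=(\mathbb I-wX)^{-1}$. Since $\|X\|\le n^{3/4}$, we have $\|Q\|\ge1/n$ for large $n$.

Call a family of quantities *controlled* if, for some $K$, w.h.p. all of them are bounded by
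$$e^{KL^{11}}+e^{-L^2/K}\|Q\| .$$
This property survives multiplication by a power of $n$. It suffices to prove that $\|Q\|$ is controlled.

Let $B=[1/L,1-1/L]$ and $\mathbb S_B=\{j:j/(n-1)\in B\}$. Put $h=L^4/\sqrt n$, and cut $B$ into at most $\sqrt n$ closed intervals $J$ of length between $h/2$ and $h$. For $b,b'$ in one such $J$, define
$$\Delta(j)=(x(b)-x(b'))^\top Qe_j .$$

**1. States with $b_j\in J$.** Let $g_j(\beta)$ be $q(w)$ with $b_j$ replaced by $\beta$. This is a polynomial in $\beta$ of degree less than $n$, and it is independent of $b_j$. The determinant formula for a rank-one update gives
$$\frac{g_j(\beta)}{g_j(b_j)}=1-wf_j(\beta),\qquad f_j(\beta)=(x(\beta)-x(b_j))^\top Qe_j .$$
With probability at least $1-2/n$, for every $j$ all roots of $g_j$ are at distance at least $n^{-3}$ from $b_j$. Factoring $g_j$ then shows that the $m$th Taylor coefficient of $f_j$ at $b_j$ is at most $n^{4m}/|w|$.

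For $b_j\in B$ and complex $\beta$ with $|\beta-b_j|\le2h$,
$$\|p(\beta)\|_1=(|\beta|+|1-\beta|)^{n-1}\le(1+8h^2L)^n\le e^{8L^9}.$$
So $|f_j|\le e^{9L^9}\|Q\|$ on this disc. On $|\beta-b_j|\le h$, bound the Taylor terms of order up to $L^{10}$ by the first estimate and the rest by Cauchy's inequality. Since $\Delta(j)=f_j(b)-f_j(b')$, we obtain
$$|\Delta(j)|\le e^{KL^{11}}+e^{-L^{10}/2}\|Q\|\qquad\text{whenever }b_j\in J. \tag{6}$$

**2. All states in $\mathbb S_B$.** The identity $Q=\mathbb I+wQX$ gives
$$\Delta(j)=x_j(b)-x_j(b')+w\sum_s\Delta(s)\,x_j(b_s).$$
Thus $\Delta$ is a constant plus a combination of functions $j\mapsto p_j(\beta)$, whose coefficients have total modulus at most $n^3\|Q\|$. We interpolate each of these functions.

Let $m=\lceil L^2\rceil$ and $d=\lceil\sqrt n/L^2\rceil$. Outside an event of probability at most $n^{3/2}e^{-L^2/2}$, every block of $d$ consecutive states contains, for every $J$, a state with $b_j\in J$. Given $j_0\in\mathbb S_B$, take $md$ consecutive states of $\mathbb S_B$ that include $j_0$. Among them choose $m$ distinct nodes with $b_j\in J$. The Lagrange weights of these nodes at $j_0$ sum to $1$ and have total modulus at most $n^m$.

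If $\min(\beta,1-\beta)<1/(2L)$, Hoeffding's inequality gives $p_j(\beta)\le e^{-(n-1)/(2L^2)}$ on $\mathbb S_B$. The interpolation error is then less than $e^{-L^2}$.

Otherwise, extend $p_j(\beta)$ to real $j$ by
$$p_j(\beta)=\frac1{2\pi}\int_{-\pi}^\pi(1-\beta+\beta e^{it})^{n-1}e^{-ijt}\,dt .$$
This extension is real valued. The integrand has modulus at most $e^{-nt^2/(KL)}$, so the $m$th derivative in $j$ is at most $(KmL/n)^{m/2}$. The interpolation error is therefore at most
$$\frac{(md)^m}{m!}\Big(\frac{KmL}n\Big)^{m/2}\le\Big(\frac K{\sqrt L}\Big)^m\le e^{-L^2}.$$

Together with (6), these bounds give
$$|\Delta(j_0)|\le n^m\big(e^{KL^{11}}+e^{-L^{10}/2}\|Q\|\big)+n^3e^{-L^2}\|Q\| .$$
Adding over adjacent intervals $J$, we conclude that $(x(b)-x(b'))^\top Qe_j$ is controlled, uniformly over $b,b'\in B$ and $j\in\mathbb S_B$.

**3. The boundary.** Let $\hat x(b)=x(b)$ for $b\notin B$, and let $\hat x(b)$ be the average of $x$ over $B$ for $b\in B$. Then $\hat x$ is centred, and $\mathbb E\|\hat x\|^2\to0$ by Lemma 1(ii). Let $\hat X$ have rows $\hat x(b_s)$, and let $D$ be the coordinate projection onto $\mathbb S_B$. By Step 2, $(X-\hat X)QD$ is controlled. Since
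$$(\mathbb I-w\hat X)QD=D+w(X-\hat X)QD,$$
Lemma 2(iv) shows that $QD$ is controlled.

Finally,
$$Q\big(\mathbb I-w(\mathbb I-D)X\big)=\mathbb I+wQDX. \tag{7}$$
The matrix multiplying $Q$ on the left-hand side is block triangular. Its diagonal blocks are $\mathbb I$ and $\mathbb I-wY$, where $Y$ is the principal submatrix of $X$ on $\mathbb S\setminus\mathbb S_B$.

For each fixed $b\in(0,1)$, Hoeffding's inequality gives $\sum_{j\notin\mathbb S_B}x_j(b)^2\to0$. By Lemma 1(ii) and dominated convergence, the rows of $Y$ have vanishing total variance. Lemma 2(iv) then shows that w.h.p. the block triangular matrix has an inverse of norm at most $n^2$. By (7), $\|Q\|$ is controlled. $\blacksquare$

For $a\ge0$ define
$$U(a)=\frac12\max_{y\ge0}\Lambda_a(y),\qquad\Lambda_a(y)=-y+\int_0^\infty\log\big(1+ya^2e^{-t^2}\big)\,dt .$$
The proof of the next lemma combines Girko's Hermitization (see [3]) with Lindeberg's replacement method (see [13]).

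**Lemma 5.** *For fixed $w\ne0$, we have $n^{-1/2}\log|q(w)|\to U(|w|)$.*

*Proof:* **1. The second moment.** For $r\le n-1$ put
$$Z_r=\int_0^\infty e^{-y}\prod_{l=1}^r(1+y|w|^2c_l)\,dy .$$
Replace $y$ by $\sqrt n\,y$. By Lemma 1(i), the logarithm of the integrand is at most $\sqrt n\,\Lambda_{|w|}(y)$. If $r/\sqrt n\to\infty$, it equals $\sqrt n(\Lambda_{|w|}(y)+o(1))$ uniformly for bounded $y$. Since $e^{\Lambda_{|w|}}$ is integrable, Laplace's method gives
$$n^{-1/2}\log Z_r\to2U(|w|). \tag{8}$$
By Lemma 2(i), $\mathbb E|q(w)|^2=Z_{n-1}$. Markov's inequality gives the upper bound in the lemma. It remains to prove the lower bound.

**2. Reduction of the dimension.** Take $r=\lceil\sqrt nL^7\rceil$. Let $\Xi$ and $O$ be the $n\times r$ matrices with rows $\psi(b_s)=(\psi_l(b_s))_{l=1}^r$ and $\chi(s)=(\chi_l(s))_{l=1}^r$. Put $S=\operatorname{diag}(\sqrt{c_l})_{l=1}^r$ and $X_r=\Xi SO^\top$.

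Since $\psi_l^2\le2l+1$, we have $\|X-X_r\|\le n^2e^{-L^{14}/2}$. By Lemma 4, $\det(\mathbb I-wX_r)/q(w)\to1$, and w.h.p. $\|(\mathbb I-wX_r)^{-1}\|\le2e^{L^{12}}$.

Define the $r\times r$ matrices
$$W=O^\top\Xi=\sum_s\chi(s)\psi(b_s)^\top,\qquad M=r^{-1/2}\big((wS)^{-1}-W\big).$$
Then
$$\det(\mathbb I-wX_r)=\det(\mathbb I-wSW)=\det(\sqrt r\,wS)\det M. \tag{9}$$
Also $M^{-1}=\sqrt r\,\big(\mathbb I+wSO^\top(\mathbb I-wX_r)^{-1}\Xi\big)wS$, so w.h.p.
$$\|M^{-1}\|\le e^{2L^{12}}. \tag{10}$$

Define $\tilde W$ and $\tilde M$ by replacing the $\psi(b_s)$ with independent standard Gaussian vectors. Since $O^\top O=\mathbb I$, the entries of $\tilde W$ are i.i.d. standard Gaussians. Applying Lemma 2(i) to $\tilde WS$ gives
$$|\det(\sqrt r\,wS)|^2\,\mathbb E|\det\tilde M|^2=Z_r. \tag{11}$$

**3. Comparison with the Gaussian matrix.** For a matrix with singular values $\sigma_i$ define
$$F_\eta=\frac12\sum_i\log(\sigma_i^2+\eta^2),\qquad H_\eta=\sum_i\frac{\eta^2}{\sigma_i^2+\eta^2}.$$
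Since $y\le\log(1+3y)\le3y$ on $[0,1]$,
$$\tfrac12H_\eta\le F_{2\eta}-F_\eta\le\tfrac32H_\eta. \tag{12}$$

We have $F_\eta(M)=\frac12\log|\det(\mathcal M-i\eta\mathbb I)|$, where $\mathcal M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$. The resolvent of $\mathcal M$ at $i\eta$ has norm at most $1/\eta$. Hence the $m$th derivative of $F_\eta$ in a rank-one direction $E$ is at most $(m-1)!\,(\|E\|/\eta)^m$.

The random part of $M$ is a sum of independent rank-one matrices $E_s=-r^{-1/2}\chi(s)\psi(b_s)^\top$. By Lemma 1(ii) and (iii),
$$\sum_s\mathbb E\|E_s\|^2=r,\qquad\sum_s\mathbb E\|E_s\|^3\le K\sum_s\|\chi(s)\|^3\le Kr^{3/2}n^{-1/2}=n^{1/4+o(1)} .$$
The Gaussian summands obey the same bounds. They also have the same first two moments, because $\psi(b_s)$ is centred with identity covariance.

Replace the summands one at a time and expand to second order. This gives
$$|\mathbb EF_\eta(M)-\mathbb EF_\eta(\tilde M)|\le\eta^{-3}n^{1/4+o(1)}.$$
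The Efron–Stein inequality gives $\operatorname{Var}F_\eta(M)\le Kr\eta^{-2}$. From now on let $\eta=n^{-1/20}$. Then
$$F_\eta(M)=\mathbb EF_\eta(\tilde M)+O_P(n^{0.41}), \tag{13}$$
and the same holds with $2\eta$ in place of $\eta$.

**4. Two Gaussian estimates.** As a function of $\tilde W$, the quantity $F_\eta(\tilde M)$ is $1/(2\eta)$-Lipschitz for the Frobenius norm. Gaussian concentration gives
$$\mathbb EF_\eta(\tilde M)\ge\tfrac12\log\mathbb Ee^{2F_\eta(\tilde M)}-\eta^{-2}\ge\tfrac12\log\mathbb E|\det\tilde M|^2-\eta^{-2}. \tag{14}$$

Next let $m_i$ be row $i$ of $\tilde M$, let $M_i$ consist of the other rows, and put $\Gamma_i=\eta^2(M_i^*M_i+\eta^2\mathbb I)^{-1}$. Then $0\preceq\Gamma_i\preceq\mathbb I$ and $\operatorname{tr}\Gamma_i\ge H_\eta(\tilde M)$. The Schur complement formula gives
$$H_\eta(\tilde M)=\sum_i\frac{\eta^2}{\eta^2+m_i\Gamma_im_i^*}.$$
Given $M_i$, the variable $r\,m_i\Gamma_im_i^*$ has mean at least $\operatorname{tr}\Gamma_i$. By the Gaussian Poincaré inequality, its variance is at most four times its mean. So if $\operatorname{tr}\Gamma_i\ge r\eta$, then $m_i\Gamma_im_i^*\ge\eta/2$ except with conditional probability at most $16/(r\eta)$. Separating the event $\{H_\eta(\tilde M)<r\eta\}$, we obtain
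$$\mathbb EH_\eta(\tilde M)\le r\eta+r\Big(2\eta+\frac{16}{r\eta}\Big)\le Kr\eta. \tag{15}$$

**5. Removing $\eta$.** By (12), (13) and (15), $H_\eta(M)=O_P(n^{0.46})$. Treat the cases $\sigma_i\ge\eta$ and $\sigma_i<\eta$ separately, using (10) in the second. Then w.h.p.
$$F_\eta(M)-\log|\det M|=\frac12\sum_i\log\Big(1+\frac{\eta^2}{\sigma_i^2}\Big)\le5L^{12}H_\eta(M)=o_P(\sqrt n).$$
With (13) and (14), this yields $\log|\det M|\ge\frac12\log\mathbb E|\det\tilde M|^2-o_P(\sqrt n)$. By (9) and (11), $\log|q(w)|\ge\frac12\log Z_r-o_P(\sqrt n)$. Now apply (8). $\blacksquare$

These lemmas give the main result.

**Theorem 1.** *Let $N$ be defined by (2). For every $\tau>0$ and every interval $\mathcal A\subset[0,2\pi)$,*
$$\frac1{\sqrt n}\,\#\big\{i:\ |\lambda_i|>\tau n^{-1/4},\ \arg\lambda_i\in\mathcal A\big\}\longrightarrow\frac{|\mathcal A|}{2\pi}\,N(\tau)$$
*in probability. Moreover, $n^{1/4}|\lambda_2|\to(\pi/4)^{1/4}$ in probability.*

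*Proof:* Realize the matrices for all $n$ on one probability space. The functions $U_n=n^{-1/2}\log|q|$ are subharmonic and vanish at $0$. For each $a$, Lemma 2(i) and (8) give
$$\mathbb E\max_{|w|\le a}|q(w)|\le2\big(\mathbb E|q(2a)|^2\big)^{1/2}\le e^{K\sqrt n}.$$
By Borel–Cantelli, the $U_n$ are almost surely uniformly bounded above on each compact set. Such a family of subharmonic functions, bounded below at one point, is relatively compact in $L^1_{\rm loc}(\mathbb C)$ [14, Theorem 4.1.9].

By Lemma 5 and Fubini's theorem, every subsequence has a further subsequence along which, almost surely, $U_n(w)\to U(|w|)$ for almost every $w$. Hence $U_n\to U(|\cdot|)$ in $L^1_{\rm loc}$ in probability. Taking Laplacians, $n^{-1/2}$ times the counting measure of the zeros of $q$ converges vaguely to $\frac1{2\pi}\Delta U(|\cdot|)$.

We identify this rotation invariant measure. The function $\Lambda_a$ is strictly concave, and
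$$\Lambda_a'(y)=-1+\int_0^\infty\frac{dt}{y+a^{-2}e^{t^2}} .$$
Its maximizer is therefore $y=N(1/a)$, which is continuous in $a$. By the envelope theorem, the disc of radius $a$ has mass
$$aU'(a)=y\int_0^\infty\frac{dt}{y+a^{-2}e^{t^2}}=N(1/a).$$
Circles and rays carry no mass, so the first assertion follows on taking reciprocals of the zeros.

Since $N(\tau)>0$ for $\tau<\tau_*$, we get $n^{1/4}|\lambda_2|\ge\tau_*-o_P(1)$. Lemma 3(ii) gives the opposite inequality. $\blacksquare$

**Remark 1.** Equation (2) is an infinite-mass analogue of the Haagerup–Larsen formula [15] for a circular element multiplied by a positive operator. Here $N(\tau)\to\infty$ as $\tau\to0$. For each fixed $\tau$, only a fraction $O(n^{-1/2})$ of the eigenvalues is counted. The usual empirical spectral distribution of $X$ therefore converges to a point mass at $0$ and does not detect this law.

### 3.1 Mixing Time

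Let $d_t(s)$ be the total variation distance between $P^t(s,\cdot)$ and $\nu$. The *generalized Dickman variable* $\mathcal D_\theta$ (see [16]) is defined by
$$\mathbb Ee^{-a\mathcal D_\theta}=\exp\Big(-\theta\int_0^1\frac{1-e^{-av}}v\,dv\Big).$$
It is nonnegative and nondegenerate, with mean $\theta$. For $\beta\in(0,1)$ define
$$\Psi(\beta)=\int_0^1\mathbb E\Big(1-\frac{\mathcal D_{\theta(\beta,y)}}{\theta(\beta,y)}\Big)^+dy\in(0,1),\qquad\theta(\beta,y)=2\pi\sqrt{\beta(1-\beta)y(1-y)} .$$

**Theorem 2.**

(i) $\|\nu-u\|=O_P(n^{-3/4})$.

(ii) *For every deterministic sequence of states $s=s_n$,*
$$d_1(s)\to1,\qquad d_2(s)-\Psi(b_s)\to0,\qquad d_3(s)=O_P(n^{-1/4}).$$

(iii) $\max_sd_4(s)\to0$, *but $\max_sd_3(s)$ does not tend to $0$ in probability.*

*Proof:* For every probability vector $\mu$, induction on $t$ gives
$$\mu^\top P^t-u^\top=\sum_{l=1}^{t-1}n^{-l/4}u^\top X^l+n^{-t/4}\mu^\top X^t .$$
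By Lemma 3(i), the sum has norm $O_P(n^{-3/4})$. The last term is $o_P(n^{1/2-t/4})$ uniformly in $\mu$, and it is $O_P(n^{-t/4})$ for deterministic $\mu$.

Taking $\mu=\nu$ and $t=5$ proves (i). Since $\|\cdot\|_1\le\sqrt n\,\|\cdot\|$, the upper bounds on $d_3(s)$ and $\max_sd_4(s)$ follow as well. We may also replace $\nu$ by $u$ in $d_1$ and $d_2$. A binomial law is concentrated on $o(n)$ states, so $d_1(s)\to1$.

For $d_2$, condition on $b_s=\beta\in(0,1)$ and put $\omega_j=p_j(\beta)$. Then $P^2(s,\cdot)=\sum_j\omega_jp(b_j)$ and $\max_j\omega_j\to0$. At a cost of $o(1)$, replace the parameter in the term $j=s$ by an independent uniform variable. The distance to $u$ becomes
$$\frac1n\sum_i(1-\zeta_i)^+,\qquad\zeta_i=n\sum_j\omega_jp_i(b_j).$$
Changing one $b_j$ changes this distance by at most $\omega_j$. By Efron–Stein, its variance tends to zero. It remains to show that $\zeta_i$ converges in law to $\mathcal D_\theta/\theta$, with $\theta=\theta(\beta,y)$, when $i/n\to y\in(0,1)$.

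For $a>0$ we have $\mathbb Ee^{-a\zeta_i}=\prod_j(1-\varepsilon_j)$, where $\varepsilon_j=\mathbb E[1-e^{-an\omega_jp_i(b_j)}]\le a\omega_j$. The function $np_i(\cdot)$ is the $\mathrm{Beta}(i+1,n-i)$ density. Hence
$$\sum_j\varepsilon_j=\mathbb E\,g\big(n\,\omega_{\mathbf j}\,p_i(\mathbf b)\big),\qquad g(v)=\frac{1-e^{-av}}v,$$
where $\mathbf j$ has law $\omega$ and $\mathbf b$ is an independent variable with that beta law.

By the central and local limit theorems, $n\,\omega_{\mathbf j}\,p_i(\mathbf b)$ converges in law to $\theta^{-1}e^{-(\mathbf g_1^2+\mathbf g_2^2)/2}$, with $\mathbf g_1,\mathbf g_2$ independent standard Gaussians. The exponential factor is uniform on $(0,1)$. Since $g$ is bounded and continuous,
$$\mathbb Ee^{-a\zeta_i}\to\exp\Big(-\int_0^1g(v/\theta)\,dv\Big)=\mathbb Ee^{-a\mathcal D_\theta/\theta}.$$
Dominated convergence in $y$ and $\beta$ completes the proof of (ii).

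Finally, choose $\varepsilon>0$ with $\mathbb P(\Psi(b_0)>3\varepsilon)>0$. Independently of $b_0$, with probability tending to $1-e^{-\varepsilon}$, some $s\ne0$ has $b_s\le\varepsilon/n$. For this state $P(s,0)\ge1-\varepsilon$, so $d_3(s)\ge d_2(0)-\varepsilon$. Thus $\liminf_n\mathbb P(\max_sd_3(s)>\varepsilon)>0$. $\blacksquare$

## 4 Consequences for the Experiments

The experiments in [1] use $n=1000$ and $n=2^{15}$. At these sizes the expression $(\pi/4n)^{1/4}$ equals $0.167$ and $0.070$. They also vary the features, using Fourier and radial bases with $k$ much smaller than $n$. The next theorem describes what any such features can achieve. Define
$$\xi(s)=\tfrac12G(s)\,b_s^{-1/4}-\tfrac13,\qquad v_\gamma=\frac1{3(1-\gamma)} .$$
The $\xi(s)$ are i.i.d. with mean $0$ and variance $1/18$.

**Theorem 3.** *Fix $\gamma\in[0,1)$, and let $\Phi$ be deterministic with $k=o(n)$ columns.*

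(i) $\|n^{1/4}V-v_\gamma\mathbf 1-\xi\|_\nu\to0$.

(ii) $\sqrt n\,\min_z\mathrm{MSE}(z)\ge1/18-o_P(1)$.

(iii) *If $\mathbf 1$ lies in the column space of $\Phi$ and $z^*$ minimizes the MSPBE, then*
$$\|n^{1/4}\Phi z^*-v_\gamma\mathbf 1\|_\nu\to0\qquad\text{and}\qquad\sqrt n\,\mathrm{MSE}(z^*)\to\frac1{18}.$$

*Proof:* (i) Let $g(j)=G(j)(n/(1+j))^{1/4}$, so that $n^{1/4}\bar{\mathrm R}(s)=G(s)(Pg)(s)$. Both $f=g$ and $f=\xi$ satisfy
$$\sum_s|f(s)|^3=O_P(n),\qquad\sum_sf(s)^6=O_P(n^{3/2}).$$
For the last bound with $f=\xi$, note that $\min_sb_s\ge\varepsilon/n$ with probability at least $1-\varepsilon$, and that $\int_{\varepsilon/n}^1b^{-3/2}db\le2\sqrt{n/\varepsilon}$.

By Theorem 2(i) and Cauchy–Schwarz, $g$ and $\xi$ are $O_P(1)$ in $L^3(\nu)$. So are $Pg$ and $P\xi$, because $P$ is a contraction on $L^3(\nu)$.

Fix a deterministic $s=s_n$ and condition on $b_s=\beta$. The weights $p_j(\beta)$ tend to zero uniformly. For each $\varepsilon>0$, their mass outside $|j/n-\beta|\le\varepsilon$ is exponentially small. Chebyshev's inequality gives $(Pg)(s)\to\frac12\beta^{-1/4}$ and $(P\xi)(s)\to0$.

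Thus $n^{1/4}\bar{\mathrm R}-\frac13\mathbf 1-\xi$ and $P\xi$ tend to zero in $u$-measure, and hence in $\nu$-measure. The bounds in $L^3(\nu)$ upgrade this to
$$\|n^{1/4}\bar{\mathrm R}-\tfrac13\mathbf 1-\xi\|_\nu\to0,\qquad\|P\xi\|_\nu\to0. \tag{16}$$
For $f=v_\gamma\mathbf 1+\xi$ we have
$$n^{1/4}\bar{\mathrm R}+\gamma Pf-f=\big(n^{1/4}\bar{\mathrm R}-\tfrac13\mathbf 1-\xi\big)+\gamma P\xi .$$
The contraction property of $T$ now gives (i).

(ii) Let $\mathcal V$ be the span of $\mathbf 1$ and the columns of $\Phi$, and let $\Pi$ be the $\nu$-orthogonal projection onto $\mathcal V$. By (i), it suffices to show that
$$\|\xi\|_\nu^2\to1/18,\qquad\|\Pi\xi\|_\nu\to0. \tag{17}$$
Hölder's inequality gives $\sum_s\xi(s)^4=O_P(n^{4/3})$. Hence $\|\xi\|_\nu^2-\|\xi\|^2/n\to0$ by Theorem 2(i), and the law of large numbers gives the first limit.

The same argument applies to a centred truncation $\xi'$ of $\xi$ and to $\xi-\xi'$. It is therefore enough to prove $\|\Pi\xi'\|_\nu\to0$ when the $\xi'(s)$ are bounded, centred and i.i.d.

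Fix $\varepsilon>0$ and let $J=\{s:\nu(s)<(1-\varepsilon)/n\}$. By Theorem 2(i), w.h.p. $|J|\le n^{2/3}$. In terms of Euclidean distance,
$$\|\xi'-\Pi\xi'\|_\nu^2\ge\frac{1-\varepsilon}n\operatorname{dist}\big(\xi',\mathcal V+\mathbb R^J\big)^2 .$$
The unit sphere of a fixed subspace of dimension $o(n)$ has a $\frac12$-net of size $e^{o(n)}$. By Hoeffding's inequality, the projection of $\xi'$ onto that subspace has squared length greater than $\varepsilon n$ with probability at most $e^{-n/K}$. There are only $e^{o(n)}$ sets of size at most $n^{2/3}$, so a union bound covers the random set $J$. Thus w.h.p.
$$\|\xi'-\Pi\xi'\|_\nu^2\ge(1-\varepsilon)\big(\|\xi'\|^2/n-\varepsilon\big).$$
Since $\varepsilon$ is arbitrary, Pythagoras' theorem gives (17).

(iii) Now $\Pi=\Pi^\nu$, and $n^{1/4}\Phi z^*$ is the fixed point of the $\gamma$-contraction $f\mapsto\Pi(n^{1/4}\bar{\mathrm R}+\gamma Pf)$. This map moves $v_\gamma\mathbf 1$ by $\Pi(n^{1/4}\bar{\mathrm R}-\frac13\mathbf 1)$, which tends to zero by (16) and (17). This proves the first limit. The second follows from (i) and (17). $\blacksquare$

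**Remark 2.** The Fourier basis of [1] contains the constant function, so part (iii) applies to it. The benchmark can still compare how quickly algorithms reach the MSPBE solution. To leading order, however, that solution is a single number, and its error depends neither on the remaining features nor on $\gamma$.

## 5 Conclusion and Future Work

We determined the limiting spectrum, the second eigenvalue and the mixing time of the binomial benchmark. Three steps of simulation reach steady state from a given start. The resulting prediction problem asks, to leading order, for one constant.

All of these results are asymptotic and hold in probability. We have not bounded the errors at the sizes used in [1], and the fluctuations of $|\lambda_2|$ remain open. The proof of Lemma 4 rests mainly on the smoothness of the kernel and on the small variance carried by its boundary. It would be interesting to extend it to other one-parameter families of rows, and to the randomly permuted kernels of [6] when their rows are wide.
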